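# Strong convergence for nonmonotone equilibrium problems in dual Banach spaces and the Radon–Nikodým property

Claude

*Autonomous unpublished manuscript*

**Abstract** Dinh, Thanh, Tuyen and Chen recently proved strong convergence of projection algorithms for nonmonotone equilibrium problems in Hilbert spaces, assuming that the Minty problem is solvable. We determine exactly on which weak\* closed convex subsets of a dual Banach space a result of this kind holds. If the feasible set has the Radon–Nikodým property, we give an algorithm that converges in norm to a solution whenever a Minty solution exists and the bifunction is norm continuous, and is convex and weak\* lower semicontinuous in its second variable. A weaker continuity assumption also suffices. No Lipschitz-type condition, linesearch or reflexivity is needed. The algorithm solves explicit convex programs when the space is Hilbert or the set is separable, and uses a transfinite selection rule in general. If the feasible set lacks the Radon–Nikodým property, then every method based on local evaluations, even a randomized one, fails on some Lipschitz variational inequality with a Minty solution: almost surely, its iterates stay at a fixed distance from the solution set and do not converge weak\* to a solution.

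**Keywords** Nonmonotone equilibrium problem · Minty solution · Strong convergence · Dual Banach space · Radon–Nikodým property

**Mathematics Subject Classification** 90C33 · 47J25 · 65K15 · 46B22

## 1 Introduction

Let $Y$ be a real Banach space and let $X=Y^*$. We write $\langle w,x\rangle$ for the value of $x\in X$ at $w\in Y$, and $\mathbb B$ for the closed unit ball of $X$. Topological notions refer to the norm unless they are marked as weak or weak\*.

Throughout, $\Omega\subset X$ is nonempty, convex and weak\* closed, and $f:\Omega\times\Omega\to\mathbb R$ satisfies $f(x,x)=0$ for all $x\in\Omega$. The equilibrium problem $\mathrm{EP}(\Omega,f)$ [2] and its Minty problem have the solution sets

$$S_E=\{x\in\Omega: f(x,y)\ge0\ \ \forall y\in\Omega\},\qquad S_M=\{x\in\Omega: f(y,x)\le0\ \ \forall y\in\Omega\}.$$

For $f(x,y)=\langle F(x),y-x\rangle$ with $F:\Omega\to Y$, we obtain the variational inequality $\mathrm{VIP}(\Omega,F)$. This setting contains all closed convex subsets of reflexive spaces. It also contains nonreflexive spaces such as $\ell_1$, the trace class, $\ell_\infty$ and spaces of measures.

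Several methods replace monotonicity by the assumption $S_M\neq\emptyset$. In finite dimensions, see Ye and He [25] and Burachik and Díaz Millán [4]. In Hilbert spaces, see Strodiot, Vuong and Van [23], Dinh and Kim [8], and Deng, Hu and Fang [5], where $f$ is jointly weakly continuous. The work closest to ours is that of Dinh, Thanh, Tuyen and Chen [9], who removed weak continuity. Their main result is as follows.

**Theorem A** ([9, Theorem 1]). *Let $X$ be a Hilbert space and $S_M\ne\emptyset$. Assume that*

- *(A1) $f$ is continuous on $\Omega\times\Omega$;*
- *(A2) each $f(x,\cdot)$ is convex and subdifferentiable, with subgradients bounded on bounded subsets of $\Omega\times\Omega$;*
- *(A3) there are $L_1,L_2>0$, possibly unknown, with $f(x,z)-f(x,y)-f(y,z)\le L_1\|x-y\|^2+L_2\|y-z\|^2$ on $\Omega$.*

*Then the adaptive projection extragradient algorithm of [9] converges strongly to a point of $S_E$.*

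They also dispense with (A3) by using a linesearch and a stronger continuity assumption [9, Theorem 3].

Strong convergence is essential here, because without monotonicity or weak continuity a weak limit of approximate solutions need not be a solution. In [9] it comes from the geometry of the inner product. The extragradient methods in Banach spaces that we know of, such as [12, 16] and the monotonicity-free method of Djafari Rouhani and Mohebbi [10], work in reflexive spaces with a sufficiently convex norm or Bregman function. We ask which geometry is really necessary, and obtain the following results.

- If $\Omega$ has the Radon–Nikodým property (RNP), one algorithm converges strongly to a solution whenever $S_M\neq\emptyset$ and the assumptions (B1), (B2) below hold (Theorem 1). This covers every reflexive space and every separable dual space. In Hilbert spaces, (B1) and (B2) already follow from (A1) and convexity in the second variable.
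- If $\Omega$ lacks the RNP, every local method fails with probability one on some Lipschitz variational inequality with $S_M\ne\emptyset$, even if only weak\* convergence is requested (Theorem 2).
- Hence the RNP is necessary and sufficient for a convergent method to exist (Theorem 3).

Our algorithm is different from those of [9]. Its subproblems accumulate constraints, which [9] avoids, so we claim greater generality and not a lower cost per iteration.

Several ingredients come from earlier work. Cuts by the sets $\{f(y,\cdot)\le0\}$ were used by Iusem and Sosa [14], and projections onto shrinking sets appear in [1, 23, 24]. Our auxiliary sequence is in the spirit of level methods [18] and of Konnov's combined relaxation methods [17]. Lemma 1(b) uses a standard device of renorming theory [6], and Lemma 1(c) follows the idea of selection by transfinite slicing of Ghoussoub, Maurey and Schachermayer [13]. Lemma 2 is a version of classical constructions of Namioka and Phelps [19] and Stegall [22]. The notion of a local method goes back to Nemirovsky and Yudin [20]. Deville and Matheron [7] characterized the RNP by a related game, in which convergence is forced by the player who chooses the cuts. In our problem the cuts are imposed and the algorithm chooses only the points.

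Section 2 contains the algorithm, its convergence and the converse. Section 3 gives examples on both sides of the characterization, and Section 4 concludes.

## 2 Main results

A *slice* of a weak\* compact convex set $K\subset X$ is a nonempty set of the form $\{x\in K:\langle w,x\rangle>c\}$, with $w\in Y$ and $c\in\mathbb R$.

**Definition 1** The set $\Omega$ has the *RNP* if every nonempty weak\* compact convex subset of $\Omega$ has slices of arbitrarily small diameter.

For weak\* closed convex sets this agrees with the usual definition [3, Chapter 4], but our proofs use only Definition 1. We recall two known facts.

- (F1) A nonempty weakly compact convex subset of a Banach space has slices of arbitrarily small diameter, defined by continuous linear functionals [3, Chapter 3].
- (F2) The whole space $X=Y^*$ has the RNP if and only if every separable subspace of $Y$ has a separable dual, that is, $Y$ is an Asplund space [19, 21, 22].

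Let $\mathcal C$ be the family of nonempty weak\* closed convex subsets of $\Omega$. The following notion takes the place of the metric projection.

**Definition 2** A *selection rule* is a sequence of maps $\sigma_k:\mathcal C\to\Omega$, $k\geq1$, with $\sigma_k(C)\in C$. It is *stable* if $\{\sigma_k(C_k)\}_{k\ge k_0}$ converges strongly whenever $C_{k_0}\supset C_{k_0+1}\supset\cdots$ are sets in $\mathcal C$ with a common point.

**Lemma 1**

*(a) If $X$ is a Hilbert space and $a\in X$, the metric projection $\sigma_k(C)=P_C(a)$ is a stable rule.*

*(b) Let $\{a_j\}_{j\ge0}\subset\Omega$ be dense in $\Omega$, let $0<\varepsilon_k\to0$, and put*

$$h_k(x)=\sum_{j=0}^k\omega_j\|x-a_j\|^2,\qquad \omega_j=2^{-j}(1+\|a_j\|)^{-2}.$$

*Every selection rule with $h_k(\sigma_k(C))\le\inf_Ch_k+\varepsilon_k$ is stable.*

*(c) If $\Omega$ has the RNP, a stable rule exists.*

*Proof* Let the sets $C_k\in\mathcal C$ decrease and contain a point $p$. Write $u^k=\sigma_k(C_k)$.

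(a) For $l\ge k$ we have $u^l\in C_k$, so

$$\|u^l-u^k\|^2\le\|u^l-a\|^2-\|u^k-a\|^2.$$

Thus $\{\|u^k-a\|\}$ is nondecreasing. It is bounded by $\|p-a\|$, so $\{u^k\}$ is a Cauchy sequence.

(b) Since $\omega_j\|x-a_j\|^2\le2^{-j}(1+\|x\|)^2$, the functions $h_k$ increase uniformly on bounded sets to a function $h$. This function is convex, weak\* lower semicontinuous and bounded on bounded sets.

From $\omega_0\|u^k-a_0\|^2\le h(p)+\varepsilon_k$ we see that $\{u^k\}$ lies in a closed ball $B$. The numbers $\mu_k=\min_{C_k\cap B}h$ increase to a finite limit $\mu$. The sets $\{u\in C_k\cap B:h(u)\le\mu\}$ are nonempty, weak\* compact and decreasing, so they have a common point $\bar u$. Moreover,

$$h(u^k)\le\mu_k+\varepsilon_k',\qquad \varepsilon_k':=\varepsilon_k+\sup_B(h-h_k)\to0.$$

As $(u^k+\bar u)/2\in C_k\cap B$, we get

$$0\le\frac{h(u^k)+h(\bar u)}2-h\Big(\frac{u^k+\bar u}2\Big)\le\frac{\mu-\mu_k+\varepsilon_k'}2\to0. \tag{1}$$

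Every nonnegative convex function $\nu$ satisfies

$$\frac{\nu(x)^2+\nu(y)^2}2-\nu\Big(\frac{x+y}2\Big)^2\ge\frac{(\nu(x)-\nu(y))^2}4.$$

Applying this to each term of $h$, we deduce from (1) that $\|u^k-a_j\|\to\|\bar u-a_j\|$ for every $j$. Hence $\limsup_k\|u^k-\bar u\|\le2\|\bar u-a_j\|$ for every $j$, and density gives $u^k\to\bar u$.

(c) Fix positive integers $r$ and $n$. Define weak\* compact convex sets $K_\alpha$, indexed by ordinals, as follows. Start with $K_0=\Omega\cap r\mathbb B$. If $K_\alpha\ne\emptyset$, obtain $K_{\alpha+1}$ by removing from $K_\alpha$ a slice of diameter at most $1/n$. At limit ordinals take intersections. The sets decrease strictly while they are nonempty, so they eventually become empty.

Let $C\subset K_0$ be nonempty, convex and weak\* compact. The least ordinal whose set is disjoint from $C$ is not zero, and by compactness it is not a limit ordinal. Write it as $\alpha(C)+1$ and put

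$$T_{r,n}(C)=C\cap K_{\alpha(C)}.$$

This set is nonempty, convex and weak\* compact. It lies in $K_{\alpha(C)}\setminus K_{\alpha(C)+1}$, so its diameter is at most $1/n$.

Along a decreasing sequence of such sets $C$, the ordinals $\alpha(C)$ are nonincreasing and therefore eventually constant. Consequently,

$$T_{r,n}\text{ maps eventually decreasing sequences to eventually decreasing sequences.} \tag{2}$$

For $C\in\mathcal C$, let $r(C)$ be the least positive integer $r$ with $C\cap r\mathbb B\neq\emptyset$, and set

$$C^{(0)}=C\cap r(C)\mathbb B,\qquad C^{(n)}=T_{r(C),n}(C^{(n-1)})\quad(n\ge1).$$

These sets have exactly one common point. We take it as $\sigma_k(C)$ for every $k$.

The integers $r(C_k)$ are nondecreasing and at most $\|p\|+1$, so they are eventually constant. Thus $\{C_k^{(0)}\}_k$ is eventually decreasing. By (2) and induction on $n$, the sequence $\{C_k^{(n)}\}_k$ decreases from some index $k_n$ on. For $k\ge k_n$, all points $u^k$ then lie in $C_{k_n}^{(n)}$, whose diameter is at most $1/n$. Hence $\{u^k\}$ is a Cauchy sequence. $\square$

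We impose the following assumptions on the bifunction.

- **(B1)** $f(\cdot,y)$ is upper semicontinuous on $\Omega$ for each $y\in\Omega$.
- **(B2)** We are given $g:\Omega\times\Omega\to\mathbb R$ with $g\le f$ and $g(x,x)=0$ for all $x\in\Omega$. Each $g(x,\cdot)$ is convex and weak\* lower semicontinuous on $\Omega$, and $g$ is norm lower semicontinuous at each diagonal point $(z,z)$.

**Remark 1** There are two natural choices of $g$.

- If $f$ is continuous and each $f(x,\cdot)$ is convex and weak\* lower semicontinuous, then (B1) and (B2) hold with $g=f$. In a reflexive space the last condition follows from the other two.
- If $F:\Omega\to Y$ is locally bounded and $f(x,y)\ge\langle F(x),y-x\rangle$ on $\Omega\times\Omega$, then (B2) holds with $g(x,y)=\langle F(x),y-x\rangle$. All cuts below are then half-spaces. In a Hilbert space, (A2) provides such an $F$.

No weak or weak\* continuity in the first variable is assumed.

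**Algorithm 1.**

**Initialization.** Take a selection rule $\{\sigma_k\}$ and $x^0\in\Omega$. Write $\Omega_m=\Omega\cap(x^0+m\mathbb B)$. Set $v^0=x^0$, $m_0=1$, $C_0=\Omega$ and $D_0=\Omega_1$.

**Iteration $k$** ($k=0,1,2,\dots$).

*Step 1.* Set $y^k=(1-m_k^{-2})x^k+m_k^{-2}v^k$.

*Step 2.* Set $C_{k+1}=\{x\in C_k:g(y^k,x)\le0\}$. If this set is empty, stop. Otherwise compute $x^{k+1}=\sigma_{k+1}(C_{k+1})$.

*Step 3.* Set $\Delta_k=\{v\in D_k:g(y^k,v)\le-1/m_k\}$.

- If $\Delta_k\neq\emptyset$, put $m_{k+1}=m_k$ and $D_{k+1}=\Delta_k$.
- If $\Delta_k=\emptyset$, put $m_{k+1}=m_k+1$ and $D_{k+1}=\Omega_{m_{k+1}}$.

Compute $v^{k+1}=\sigma_{k+1}(D_{k+1})$ and proceed to iteration $k+1$.

**Remark 2** The sequence $\{x^k\}$ looks for a Minty solution, while $\{v^k\}$ looks for a point that violates the equilibrium inequality near $x^k$. One cut function $g(y^k,\cdot)$ serves both purposes. Step 3 replaces both the extragradient subproblem and the linesearch.

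**Theorem 1** *Assume (B1) and (B2). Suppose that Algorithm 1 uses a stable rule; such a rule exists whenever $\Omega$ has the RNP. Then exactly one of the following occurs:*

1. *the algorithm stops;*
2. *$\|x^k\|\to\infty$;*
3. *$\{x^k\}$ converges strongly to a solution of $\mathrm{EP}(\Omega,f)$.*

*If $S_M\neq\emptyset$, the third alternative occurs.*

*Proof* By (B2), the sets $C_k$ and $D_k$ are convex and weak\* closed, so the algorithm is well defined. We argue in five statements.

**Statement 1.** *$S_M\subset C_k$ for all $k$.*

If $p\in S_M$, then $g(y^k,p)\le f(y^k,p)\le0$ for each $k$. The claim follows by induction. In particular, the algorithm does not stop when $S_M\ne\emptyset$. From now on we suppose that it does not stop.

**Statement 2.** *If $\bigcap_kC_k=\emptyset$, then $\|x^k\|\to\infty$. Otherwise $\{x^k\}$ converges strongly to some $x^*\in\Omega$.*

In the first case, for each $r>0$ the weak\* compact sets $C_k\cap r\mathbb B$ decrease to the empty set. They are therefore empty for large $k$, and then $\|x^k\|>r$. The second case is the stability of the rule.

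It remains to show that $x^*\in S_E$ in the second case.

**Statement 3.** *$m_k\to\infty$.*

Suppose instead that $m_k=m$ for all $k\ge k_0\ge1$. The sets $D_k$, $k\ge k_0$, are then nonempty, weak\* compact and decreasing, so they have a common point. By stability $\{v^k\}$ converges strongly. Hence $\{y^k\}$ converges strongly to a point of $\Omega$, and (B2) gives

$$\liminf_{k\to\infty}g(y^k,y^{k+1})\ge0. \tag{3}$$

On the other hand, $x^{k+1}\in C_{k+1}$ and $v^{k+1}\in\Delta_k$ for $k\ge k_0$. Convexity yields

$$g(y^k,y^{k+1})\le(1-m^{-2})\,g(y^k,x^{k+1})+m^{-2}g(y^k,v^{k+1})\le-m^{-3},$$

which contradicts (3).

**Statement 4.** *$y^k\to x^*$.*

Since $v^k\in D_k\subset\Omega_{m_k}$, Statements 2 and 3 give

$$\|y^k-x^k\|=m_k^{-2}\|v^k-x^k\|\le m_k^{-2}\big(m_k+\|x^k-x^0\|\big)\to0.$$

**Statement 5.** *$x^*\in S_E$.*

Fix $z\in\Omega$ and a positive integer $m\ge\|z-x^0\|$. By Statement 3, the indices $k$ with $m_k=m$ form a nonempty finite block of consecutive integers. At its first index we have $D_k=\Omega_m\ni z$. At its last index we have $\Delta_k=\emptyset$. So $z$ is cut off at some index $k(m)$ of the block, which means that

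$$f(y^{k(m)},z)\ge g(y^{k(m)},z)>-1/m.$$

We have $k(m)\ge m-1$, so $y^{k(m)}\to x^*$ as $m\to\infty$. By (B1),

$$f(x^*,z)\ge\limsup_{m\to\infty}f(y^{k(m)},z)\ge0.$$

As $z$ was arbitrary, $x^*\in S_E$. $\square$

The next corollary applies in every reflexive space. In a Hilbert space, its hypotheses are those of Theorem A without (A3) and without the conditions on subgradients.

**Corollary 1** *Let $\Omega$ be a nonempty closed convex subset of an arbitrary real Banach space $E$, and suppose that its intersections with closed balls are weakly compact. Let $f$ be continuous and convex in its second variable, with $S_M\neq\emptyset$. Then a stable rule exists, and with any such rule and $g=f$, Algorithm 1 converges strongly to a point of $S_E$.*

*Proof* Take $Y=E^*$ and regard $\Omega$ as a subset of $X=E^{**}$. Each set $\Omega\cap r\mathbb B$ is weak\* compact, so $\Omega$ is weak\* closed by the Krein–Šmulian theorem. On $\Omega$ the weak\* topology is the weak topology of $E$. Hence $\Omega$ has the RNP by (F1), and each $f(x,\cdot)$ is weak\* lower semicontinuous by Mazur's theorem. Now apply Remark 1 and Theorem 1. $\square$

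We turn to the necessity of the RNP, for which we must say what a method is.

**Definition 3** A *local method* on $\Omega$ consists of a probability space $(\Xi,\mathbb P)$ and a sequence of rules. Given $\xi\in\Xi$ and the answers to the queries $q^0,\dots,q^{k-1}$, the $k$th rule produces an iterate $x^k\in X$ and a query $q^k\in X$. For $\mathrm{VIP}(\Omega,F)$ with $F:X\to Y$, the answer to $q$ is the germ of $F$ at $q$ in the norm topology.

The rules are arbitrary, except that for each fixed $F$ and each $w\in Y$ the functions $\langle w,x^k\rangle$ and $\langle w,q^k\rangle$ must be measurable in $\xi$. The method is *deterministic* if $\Xi$ is a single point.

The germ determines $F(q)$, and hence the whole function $f(q,\cdot)$. A method that evaluates $F$ several times per iteration, as in a linesearch, fits the definition by repeating its current iterate. Memory and computation are unrestricted.

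For $\beta=(\beta_0,\beta_1,\dots)\in\{0,1\}^{\mathbb N}$, write $\beta|n=(\beta_0,\dots,\beta_{n-1})$.

**Lemma 2** *Suppose that $\Omega$ lacks the RNP. Then there are a weak\* compact convex set $K\subset\Omega$, a number $\delta>0$ with $\operatorname{diam}K>3\delta$, and pairs $(w_s,c_s)\in Y\times\mathbb R$ with $\|w_s\|\le1$, indexed by the finite binary strings $s$, with the following properties. The functional $w_\emptyset$ is not constant on $K$. If*

$$\ell_{\beta,n}(x)=(-1)^{\beta_n}\big(\langle w_{\beta|n},x\rangle-c_{\beta|n}\big),$$

*then for each $\beta$ there is $p_\beta\in K$ such that $\ell_{\beta,n}(p_\beta)\le-\delta$ for all $n\ge0$.*

*Proof* Choose a nonempty weak\* compact convex set $K\subset\Omega$ and $\delta>0$ such that every slice of $K$, including $K$ itself, has diameter greater than $3\delta$. Let $A$ be the set of extreme points of $K$. We claim that

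$$\operatorname{diam}(U\cap A)\ge3\delta\quad\text{for every weak* open set }U\text{ that meets }A. \tag{4}$$

By Choquet's lemma [11, Chapter 3], the slices containing an extreme point form a base of its relative weak\* neighborhoods in $K$. So $U$ contains a slice $S=\{x\in K:\langle w,x\rangle>c\}$ that meets $A$. Let $K_1$ be the weak\* closed convex hull of $S\cap A$, and let $K_2=K\setminus S$. Closed balls are convex and weak\* closed, so

$$\operatorname{diam}K_1=\operatorname{diam}(S\cap A)\le\operatorname{diam}(U\cap A).$$

If $K_2=\emptyset$, then $K_1=K$ by the Krein–Milman theorem, and (4) follows.

Otherwise $\operatorname{conv}(K_1\cup K_2)$ is weak\* compact and contains $A$, so it equals $K$. Let $M=\max_K\langle w,\cdot\rangle>c$ and $0<\eta<1$. Take $x$ in the slice $\{x\in K:\langle w,x\rangle>M-\eta(M-c)\}$ and write $x=(1-\lambda)x_1+\lambda x_2$ with $x_i\in K_i$ and $\lambda\in[0,1]$. Since $\langle w,x\rangle\le M-\lambda(M-c)$, we have $\lambda<\eta$, and so $\|x-x_1\|\le\eta\operatorname{diam}K$. It follows that

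$$3\delta<\operatorname{diam}K_1+2\eta\operatorname{diam}K.$$

Letting $\eta\to0$ proves (4).

Now put $U_\emptyset=X$. Given a weak\* open set $U_s$ that meets $A$, use (4) to find $z,z'\in U_s\cap A$ and $w_s\in Y$ with $\|w_s\|\le1$ and $\langle w_s,z'-z\rangle>2\delta$. Set $c_s=\langle w_s,(z+z')/2\rangle$ and

$$U_{s0}=\{x\in U_s:\langle w_s,x\rangle<c_s-\delta\},\qquad U_{s1}=\{x\in U_s:\langle w_s,x\rangle>c_s+\delta\}.$$

These sets are weak\* open and contain $z$ and $z'$, respectively, so the construction continues. In particular $w_\emptyset$ is not constant on $K$.

For fixed $\beta$, the weak\* compact sets $\{x\in K:\ell_{\beta,i}(x)\le-\delta\ \ \forall i<n\}$ decrease with $n$. They are nonempty because they contain $U_{\beta|n}\cap A$. Take $p_\beta$ in their intersection. $\square$

**Theorem 2** *Suppose that $\Omega$ lacks the RNP, and let $\delta$ be as in Lemma 2. For every local method there is a mapping $F:X\to Y$, bounded by $3$ and Lipschitz with constant $1+20/\delta$, such that $\mathrm{VIP}(\Omega,F)$ has $S_E=S_M\ne\emptyset$ and, with probability one,*

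1. *$d(x^k,S_E)\ge\delta/2$ for all $k$, and*
2. *$\{x^k\}$ does not converge weak\* to a point of $S_E$.*

*Proof* We construct a family of mappings $F_{\beta,\theta}$ in which the parameter $\theta$ can be observed only in a region that the method almost surely never visits.

Write $w=w_\emptyset$, $w_{\beta,n}=(-1)^{\beta_n}w_{\beta|n}$ and $\chi(t)=\max\{-1,\min\{1,t\}\}$. Define

$$\psi_{\beta,n}(x)=\min\Big\{1,\max\Big\{0,\,2+\frac4\delta\ell_{\beta,n}(x)\Big\}\Big\}.$$

Thus $\psi_{\beta,n}(x)=0$ if and only if $\ell_{\beta,n}(x)\le-\delta/2$, and $\psi_{\beta,n}(x)=1$ if and only if $\ell_{\beta,n}(x)\ge-\delta/4$. Put

$$\rho_{\beta,n}=\psi_{\beta,n}\prod_{i<n}(1-\psi_{\beta,i}),\qquad\rho_{\beta,\infty}=1-\sup_n\psi_{\beta,n},$$

and, for $\theta\in\mathbb R$,

$$F_{\beta,\theta}(x)=\sum_{n=0}^\infty2^{-n}\rho_{\beta,n}(x)\,w_{\beta,n}+\rho_{\beta,\infty}(x)\,\chi\big(\langle w,x\rangle-\theta\big)\,w. \tag{5}$$

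**Statement 1.** *$F_{\beta,\theta}$ maps $X$ into $Y$, is bounded by $3$, and is Lipschitz with constant $1+20/\delta$.*

All the weights $\rho$ take values in $[0,1]$. So the series converges in $Y$ and $\|F_{\beta,\theta}(x)\|\le3$.

Each $\psi_{\beta,n}$ is $4/\delta$-Lipschitz. Hence $\rho_{\beta,n}$ is $4(n+1)/\delta$-Lipschitz and $\rho_{\beta,\infty}$ is $4/\delta$-Lipschitz. Since $\sum_{n\ge0}(n+1)2^{-n}=4$, the series in (5) is $16/\delta$-Lipschitz. The last term is $(1+4/\delta)$-Lipschitz.

**Statement 2.** *For each $\beta$ there is a nondegenerate interval $I_\beta$ such that, for $\theta\in I_\beta$, the problem $\mathrm{VIP}(\Omega,F_{\beta,\theta})$ satisfies*

$$S_E=S_M=Z_{\beta,\theta}:=\{x\in\Omega:\langle w,x\rangle=\theta,\ \ell_{\beta,n}(x)\le-\delta/2\ \ \forall n\}\neq\emptyset.$$

Let $\eta=\delta/(2\operatorname{diam}K)\in(0,1)$. Every point of $(1-\eta)p_\beta+\eta K$ lies in $\Omega$ and within $\delta/2$ of $p_\beta$, so it satisfies $\ell_{\beta,n}\le-\delta/2$ for all $n$. Let $I_\beta$ be the image of this convex set under $w$. It is a nondegenerate interval by Lemma 2, and $Z_{\beta,\theta}\neq\emptyset$ for $\theta\in I_\beta$.

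For $p\in Z_{\beta,\theta}$ and $x\in\Omega$, we have

$$\begin{aligned}\langle F_{\beta,\theta}(x),x-p\rangle={}&\sum_{n=0}^\infty2^{-n}\rho_{\beta,n}(x)\big(\ell_{\beta,n}(x)-\ell_{\beta,n}(p)\big)\\&+\rho_{\beta,\infty}(x)\,\chi\big(\langle w,x\rangle-\theta\big)\big(\langle w,x\rangle-\theta\big).\end{aligned}\tag{6}$$

If $\rho_{\beta,n}(x)>0$, then $\ell_{\beta,n}(x)>-\delta/2\ge\ell_{\beta,n}(p)$. So every term in (6) is nonnegative, and $p\in S_M$. Also $F_{\beta,\theta}(p)=0$, so $p\in S_E$.

Now let $x\in\Omega\setminus Z_{\beta,\theta}$. If $\psi_{\beta,n}(x)>0$ for some $n$, the first such $n$ gives a positive term in (6). Otherwise $\rho_{\beta,\infty}(x)=1$ and $\langle w,x\rangle\neq\theta$, so the last term is positive. In both cases $x\notin S_E$, and therefore $S_E=Z_{\beta,\theta}$.

Finally, $S_M\subset S_E$. Indeed, for $x\in S_M$ and $y\in\Omega$ we have $\langle F_{\beta,\theta}(x+t(y-x)),y-x\rangle\ge0$ for $t\in(0,1]$, and we let $t\to0$.

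**Statement 3.** *The sets $W_\beta=\{x\in X:\ell_{\beta,n}(x)<0\ \ \forall n\}$ are pairwise disjoint. If $\ell_{\beta,n}(x)\ge0$, then the germ of $F_{\beta,\theta}$ at $x$ depends only on $\beta_0,\dots,\beta_n$, and not on $\theta$.*

If $n$ is the first index at which $\beta$ and $\beta'$ differ, then $\ell_{\beta,n}=-\ell_{\beta',n}$. This proves the first claim.

If $\ell_{\beta,n}(x)\ge0$, then $\psi_{\beta,n}=1$ on $x+\frac\delta4\mathbb B$. On this ball $\rho_{\beta,i}=0$ for $i>n$ and $\rho_{\beta,\infty}=0$, so (5) reduces to its first $n+1$ terms. The same holds for every $\beta'$ that begins with $\beta_0,\dots,\beta_n$, and these terms are the same for all such $\beta'$.

**Statement 4.** *There is $\beta$ such that, outside one null set, the run of the method on $F_{\beta,\theta}$ is the same for all $\theta\in I_\beta$, and all its iterates and queries lie outside $W_\beta$.*

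Choose $\theta_\beta\in I_\beta$ for each $\beta$. List the points $x^0,q^0,x^1,q^1,\dots$ of the run on $F_{\beta,\theta_\beta}$ as $z^0_\beta,z^1_\beta,\dots$. Each of them is determined by $\xi$ and the germs at the preceding points.

For $j,n\ge0$, let $G_\beta^{j,n}$ be the event that

$$z_\beta^j\in W_\beta,\quad\text{and for each }i<j\text{ there is }l<n\text{ with }\ell_{\beta,l}(z^i_\beta)\ge0.$$

These events are measurable. By considering the first visit to $W_\beta$, we see that their union over $j$ and $n$ is the event that the run visits $W_\beta$.

Let $\beta\ne\beta'$ satisfy $\beta|n=\beta'|n$, and let $\xi\in G_\beta^{j,n}$. Statement 3 and induction on $i$ show that $z^i_{\beta'}=z^i_\beta$ for all $i\le j$. Hence $z^j_{\beta'}\in W_\beta$. It follows that $z^j_{\beta'}\notin W_{\beta'}$, and so $\xi\notin G_{\beta'}^{j,n}$.

Thus, for fixed $j$, $n$ and a fixed prefix $\beta|n$, the events $G_\beta^{j,n}$ are pairwise disjoint. At most countably many of them have positive probability. There are only countably many choices of $j$, $n$ and the prefix, while $\{0,1\}^{\mathbb N}$ is uncountable. So there is $\beta$ for which

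$$N=\bigcup_{j,n}G_\beta^{j,n}$$

is a null set. For $\xi\notin N$, the run on $F_{\beta,\theta_\beta}$ avoids $W_\beta$. By Statement 3 and induction, it is also the run on $F_{\beta,\theta}$ for every $\theta\in I_\beta$.

**Statement 5.** *For this $\beta$ and some $\theta\in I_\beta$, the mapping $F=F_{\beta,\theta}$ has the required properties.*

Let $\{x^k\}$ be the iterates of the common run from Statement 4. The events

$$\{\xi\notin N:\langle w,x^k\rangle\to\theta\},\qquad\theta\in I_\beta,$$

are measurable and pairwise disjoint. Since $I_\beta$ is uncountable, one of them is null, and we fix the corresponding $\theta$. Every $p\in S_E$ satisfies $\langle w,p\rangle=\theta$, so conclusion 2 holds almost surely.

For $\xi\notin N$ and each $k$, there is $n$ with $\ell_{\beta,n}(x^k)\ge0$. Every $p\in S_E$ then satisfies

$$\|x^k-p\|\ge\ell_{\beta,n}(x^k)-\ell_{\beta,n}(p)\ge\delta/2.$$

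This proves conclusion 1. $\square$

**Remark 3** The bifunction $f(x,y)=\langle F(x),y-x\rangle$ of Theorem 2 is continuous, and $f(x,\cdot)$ is affine with a bounded gradient. It also satisfies (A3) with $L_1=L_2=(1+20/\delta)/2$, because

$$f(x,z)-f(x,y)-f(y,z)=\langle F(x)-F(y),z-y\rangle.$$

So the assumptions of Theorem A cannot compensate for the absence of the RNP, even when the constants are known.

**Theorem 3** *For a nonempty weak\* closed convex set $\Omega\subset Y^*$, the following are equivalent.*

1. *$\Omega$ has the RNP.*
2. *$\Omega$ admits a stable selection rule.*
3. *With some selection rule, Algorithm 1 converges strongly to a point of $S_E$ for all $f,g$ that satisfy (B1), (B2) and $S_M\neq\emptyset$.*
4. *Some local method has the following property. For every bounded Lipschitz $F:X\to Y$ with $S_M\neq\emptyset$, with positive probability either $\inf_kd(x^k,S_E)=0$ or $\{x^k\}$ converges weak\* to a point of $S_E$.*

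*In particular, these conditions hold for all such sets $\Omega$ if and only if $Y$ is an Asplund space.*

*Proof* Lemma 1(c) gives $1\Rightarrow2$, and Theorem 1 gives $2\Rightarrow3$.

For a variational inequality with continuous $F:X\to Y$, assumptions (B1) and (B2) hold with $g=f$. Algorithm 1 is then a deterministic local method with queries $q^k=y^k$. Hence $3\Rightarrow4$.

Theorem 2 gives $4\Rightarrow1$. The last assertion follows from (F2). $\square$

## 3 Examples

The examples are analytic; we report no numerical experiments.

**Example 1** (A nonreflexive space). Let $\Omega=X=\ell_1$ and $Y=c_0$. Put

$$h(x)=\|x\|_1+\|x\|_2^2,$$

and let $\sigma_k(C)$ be the unique minimizer of $h$ on $C$. This rule is stable. Indeed, $h$ is convex, coercive and weak\* lower semicontinuous, so the proof of Lemma 1(b) applies up to (1), with $h_k=h$ and $\varepsilon_k=0$. The middle expression in (1) is at least $\|u^k-\bar u\|_2^2/4$, so $\|u^k-\bar u\|_2\to0$. Also $h(u^k)\le h(\bar u)$, which gives $\limsup_k\|u^k\|_1\le\|\bar u\|_1$. Together with coordinatewise convergence, this yields $\|u^k-\bar u\|_1\to0$.

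Consider now $f(x,y)=\langle F(x),y-x\rangle+\|y\|_1-\|x\|_1$, where

$$F(x)=x+2\big(\sqrt{|x_1|}-\sqrt{|x_2|}\big)(-x_2,x_1,0,0,\dots)\in c_0.$$

Assumptions (B1) and (B2) hold with $g=f$. Since $f(x,0)=-\|x\|_2^2-\|x\|_1\le0$, we have $0\in S_M$, and Theorem 1 applies.

The first two unit vectors satisfy $f(e_1,e_2)=f(e_2,e_1)=1$, so $f$ is not quasimonotone. Condition (A3) also fails. By optimizing over $z$, it would imply

$$\|F(x)-F(y)\|_\infty\le2\sqrt{L_1L_2}\,\|x-y\|_1,$$

whereas $F$ is not Lipschitz near $e_2$.

**Example 2** (Mixed strategies). Let $T$ be a nonempty compact metric space, $Y=C(T)$, and $\Omega$ the set of Borel probability measures on $T$ with the total variation norm.

If $T$ is countable, then $\Omega$ is separable and Lemma 1(b) provides an explicit stable rule.

If $T$ is uncountable, it contains a nonempty perfect set $T_0$. Let $K$ be the set of probability measures supported on $T_0$. If the slice $\{\mu\in K:\int w\,d\mu>c\}$ is nonempty, then $w>c$ at two distinct points of $T_0$. The slice therefore contains two distinct Dirac masses and has diameter $2$, so $\Omega$ lacks the RNP.

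Hence the conditions of Theorem 3 hold if and only if $T$ is countable. They also fail on the unit ball of $\ell_\infty=\ell_1^*$. There, a sufficiently distant coordinate of a point in a slice can be changed to $1$ or to $-1$ without leaving the slice.

**Example 3** (Comparison with convex minimization). The failure of weak\* convergence in Theorem 2 does not occur for smooth convex minimization on the sets of Example 2. Let $Y$ be separable and $\Omega$ weak\* compact. Let $\varphi$ be convex with a Lipschitz derivative $F:X\to Y$. Being the supremum of its tangents, $\varphi$ is weak\* lower semicontinuous.

Take $\{w_j\}_{j\geq1}$ dense in the unit ball of $Y$, and put $h(x)=\sum_j2^{-j}\langle w_j,x\rangle^2$. This function is strictly convex and weak\* continuous on $\Omega$. It therefore has a unique minimizer $p$ on $S_E=\operatorname{argmin}_\Omega\varphi$.

For a convex function with an $L$-Lipschitz derivative on a set of diameter $D$, the conditional gradient method has error at most $2LD^2/(i+2)$ after $i$ steps [15]. Applying $k^2$ steps to $\varphi+h/k$, we obtain $x^k\in\Omega$ with

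$$\varphi(x^k)+h(x^k)/k\le\varphi(p)+h(p)/k+O(k^{-2}).$$

Thus $\varphi(x^k)\to\varphi(p)$ and $\limsup_kh(x^k)\le h(p)$. Every weak\* cluster point of $\{x^k\}$ equals $p$, so $x^k\to p$ weak\*. The RNP is not needed for this class, whereas it is needed for Lipschitz problems with a Minty solution.

## 4 Conclusion

On a weak\* closed convex subset of a dual Banach space, a convergent method for equilibrium problems satisfying (B1), (B2) and $S_M\ne\emptyset$ exists exactly when the set has the Radon–Nikodým property. When it does, Algorithm 1 converges in norm without a Lipschitz-type condition or a linesearch. When it does not, randomized local methods fail already for Lipschitz variational inequalities, even in the weak\* sense.

We have not obtained rates of convergence, and the rule of Lemma 1(c) is not constructive. It would be useful to know for which sets the number of constraints in each subproblem can be kept bounded, as it is in the Hilbert space algorithms of [9].
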